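# POOLED-GREEDY ALGORITHM FOR MONOTONE NON-SUBMODULAR MAXIMIZATION WITH NOISY EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing at most $k$ of $n$ elements to maximize a nonnegative monotone set function with submodularity ratio $\gamma$, when each evaluation returns only an unbiased estimate. Suppose that the estimates lie between zero and a constant multiple of the optimal value. We present the Pooled-Greedy Algorithm (PG), which obtains a $(1-e^{-\gamma}-\epsilon)$-approximation in expectation with $O(nk\,\epsilon^{-2}\log^2(1/\epsilon))$ evaluations. For fixed $\epsilon$, the best earlier bound known to us is $\tilde O(nk^2)$, even for submodular functions. We also prove that any constant guarantee $\alpha$ requires $\Omega(nk)$ evaluations when $k\le\alpha n/16$. Thus the PG has the optimal dependence on $n$ and $k$ in this range. Its guarantee extends to bounded persistent multiplicative noise if $k\le n/2$ and $k$ exceeds a constant depending on $\epsilon$ and the noise bound. If the optimal value is at most $1$ and the errors are at most a known $\sigma\le1$, a variant reaches any fixed additive accuracy with $O(n+\sigma nk)$ evaluations.

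*Key words and phrases.* Set function maximization, cardinality constraint, non-submodular, noisy evaluation, greedy algorithm.

## 1. Introduction

Many selection tasks ask for at most $k$ elements of a ground set $V$ of size $n$ that maximize a monotone function $f:2^V\to\mathbb R_{\ge0}$. Influence maximization [13] and sparse regression [6] are standard examples. In such tasks a value of $f$ often comes from a simulation, an experiment or a subsample of the data. Evaluations are then both expensive and noisy.

The case of exact evaluations is well understood. For submodular $f$, the Standard-Greedy Algorithm of Nemhauser et al. [16] has guarantee $1-1/e$ and uses $O(nk)$ evaluations. The Lazier-Greedy Algorithm of Mirzasoleiman et al. [15] inspects only a random sample in each iteration. It loses $\epsilon$ in the guarantee and uses $O(n\log(1/\epsilon))$ evaluations, which is nearly optimal by Peng and Rubinstein [18]. For a function with submodularity ratio $\gamma$, these guarantees become $1-e^{-\gamma}$ and $1-e^{-\gamma}-\epsilon$ [6, 14]. Harshaw et al. [9] show that polynomially many evaluations cannot improve on $1-e^{-\gamma}$ by a constant.

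Noise has been treated in two ways. The first assumes that each iteration finds an element whose marginal contribution is within a random factor of the best one [10, 19]. Han et al. [8] combine this assumption with sampling in the Stochastic-Lazier-Greedy Algorithm (SLG), which is meant for large and noisy non-submodular instances and has a linear evaluation count. That count does not include the cost of finding such an element from noisy values.

The second way puts the noise on the values. A marginal contribution is typically a $1/k$ fraction of the optimal value. If the noise is comparable to the optimal value, estimating one marginal contribution takes about $k^2$ repetitions. For submodular functions and fixed accuracy, this leads to $\tilde O(nk^3)$ evaluations for the Standard-Greedy Algorithm [17, 21] and $\tilde O(nk^2)$ for its sampling and threshold versions [7, 5], where $\tilde O$ hides logarithms. We know of no better published bound. Tajdini et al. [23] prove lower bounds for the different task of competing with the greedy solution itself. Hassidim and Singer [11] introduce persistent noise, under which repeating an evaluation is useless. Guarantees close to $1-1/e$ are known in that model for submodular functions and large enough $k$ [11, 12, 2].

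This leaves open the question that motivates the SLG: how many noisy evaluations does non-submodular maximization need? We answer it for fixed accuracy when the noise is comparable to the optimal value $OPT$. All guarantees below are in expectation.

- If the answers are unbiased and lie in $[0,\kappa\,OPT]$, the Pooled-Greedy Algorithm (PG) has guarantee $1-e^{-\gamma}-\epsilon$ with $O(\kappa nk\,\epsilon^{-2}\log^2(1/\epsilon))$ evaluations (Theorem 3.5). It evaluates only feasible sets and needs to know neither $\gamma$ nor $OPT$.
- The same holds for persistent multiplicative noise with mean $1$ and range $[0,\kappa]$, provided that $C\epsilon^{-1}\log(\kappa/\epsilon)\le k\le n/2$ for an absolute constant $C$ (Corollary 3.6).
- For $\kappa\ge4$ and $k\le\alpha n/16$, guarantee $\alpha$ requires $\Omega(\alpha^3\kappa nk)$ evaluations in both models, even for submodular functions (Theorem 5.2). In particular, a linear count is impossible under such noise.
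- If $OPT\le1$ and the unbiased errors are at most a known $\sigma\le1$, then for fixed $\epsilon$ the value $(1-e^{-\gamma})OPT-\epsilon$ is reached with $O(n+\sigma nk)$ evaluations (Theorem 4.1). Repetition within the Lazier-Greedy Algorithm gives $\tilde O(n+\sigma^2nk^2)$.

The PG never estimates a marginal contribution accurately. It evaluates a random pool of up to $k$ elements once and credits the answer to every member. Without submodularity, what is learned at one solution says little about marginal contributions at a later one. We therefore run a single online learner along the whole greedy path and compare it with one fixed optimal set. The pools are drawn from the running sum of the learner's own outputs. The main technical point is that this supplies enough exploration, with no loss of a factor $\log n$.

Several ingredients are known. The path follows the continuous greedy method [3], applied to an extension by independent draws as in [26]. Online learners were used inside greedy algorithms in [22], and gradient estimates from one evaluation in [24]. Our estimate is the likelihood-ratio estimate [25]. Pooled measurements were used for additive functions in [20]. Our update combines power potentials [1] with the product update of [4]; a related combination appears in [27]. Random padding against persistent noise is a form of the smoothing in [11].

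Sect. 2 gives the definitions. Sect. 3 presents and analyzes the PG. Sect. 4 treats weak noise, Sect. 5 proves the lower bound, and Sect. 6 concludes.

## 2. Preliminaries

Throughout, $f:2^V\to\mathbb R_{\ge0}$ is monotone and $1\le k\le n$. A set is feasible if it has at most $k$ elements. We use the following notation.

- For $L,A\subseteq V$ and $v\in V$, let $f_L(A)=f(L\cup A)-f(L)$ and $f_L(v)=f_L(\{v\})$.
- Let $S^*$ be an optimal set with $|S^*|=k$, and let $OPT=f(S^*)$.
- Let $u\in\mathbb R^V$ be the uniform distribution on $S^*$, and let $\mathbf 1$ be the all-ones vector.

**Definition 2.1.** (Submodularity ratio [6]) The ratio $\gamma$ is the largest number in $[0,1]$ such that
$$\sum_{v\in A}f_L(v)\ge\gamma f_L(A)$$
for all disjoint $L,A\subseteq V$ with $|L|\le k-1$ and $|A|\le k$.

This is the minimum of the usual ratio $\gamma_{S,k}$ over the sets $S$ of size $k-1$, corresponding to $\gamma_{\min}$ in [8, 19]. Submodular functions have $\gamma=1$.

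**Definition 2.2.** (Noisy oracles) An oracle is *unbiased* if its answer $Y$ for a set $Q$ has expectation $f(Q)$, conditionally on all earlier answers and all random choices made so far.

Let $\mathcal D$ be a distribution on $[0,\infty)$ with mean $1$. The *multiplicative* oracle answers $\xi f(Q)$ with a new independent $\xi\sim\mathcal D$ each time. The *persistent* oracle answers $\xi_Qf(Q)$, where the independent variables $\xi_Q\sim\mathcal D$ are drawn once for each set.

The cost of an algorithm is its number of evaluations, that is, of oracle calls.

## 3. The pooled-greedy algorithm

Fix $\epsilon\in(0,1/8]$ and put
$$\ell=\ln(1/\epsilon)\ge2,\qquad \beta=1-1/\ell\in[1/2,1).$$
Let $x\in\mathbb R^V_{\ge0}$ have sum at most $1$. An *$x$-draw* equals $v$ with probability $x_v$ and is blank with the remaining probability. Draws are independent, and the *pool* of several draws is the set of elements drawn.

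Let $\mathcal P$ be the set of probability vectors $p$ with $0<p_v\le1/k$ for all $v$. For $p\in\mathcal P$ and $a\in\mathbb R^V_{\ge0}$, define $p'=\mathrm{Update}(p,a)$ by
$$q_v=\min\Big\{\frac1k,\ p_v\big(1+(np_v)^\beta a_v\big)\Big\},\qquad p'_v=\big(q_v^{-\beta}+\lambda\big)^{-1/\beta},$$
where $\lambda\ge0$ makes the entries of $p'$ sum to $1$. Such a $\lambda$ exists because $q\ge p$. Clearly $p'\in\mathcal P$.

The PG is given as Algorithm 1. It keeps a fractional solution $x$ and a direction $p$. Each iteration evaluates one pool, moves $x$ slightly along $p$, and uses the answer to adjust $p$. The variable $b$ tracks the unknown scale of the answers. The padding $Z$ is needed only for persistent noise, and otherwise we take $h=0$.

**Algorithm 1: Pooled-Greedy**

**Input:** an oracle, a cardinality $k$, an accuracy $\epsilon$, a number $\kappa\ge1$, and an integer $0\le h<k$.
**Output:** a feasible set $S$.

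```plaintext
set r ← k − h,  T ← ⌈κnkℓ²/ε²⌉,  s ← (1 − 2ε)/T,  θ ← ε/(nkℓ)
set x ← (ε/n)·1,  p ← (1/n)·1,  b ← 0
for t = 1, ..., T do
    set Z ← the set of h independent uniform samples from V
    make r x-draws; let R be their pool and N_v the number equal to v
    set Y ← the answer for Z ∪ R
    set ĝ_v ← Y·N_v/x_v for every v
    update x ← x + s·p
    if Y > b then set b ← 2Y and p ← (1/n)·1
    else if b > 0 then update p ← Update(p, (θ/b)(1 − s)^(T−t)·ĝ)
end for
return S = Z ∪ R, for a new Z and the pool R of r new x-draws
```

The algorithm makes $T$ evaluations, all on feasible sets.

We state the lemmas in a form that also serves Sect. 4. Let $1\le r\le k$, and let $Z$ be any random set of at most $k-r$ elements that is independent of the draws. Let $R$ be the pool of $r$ $x$-draws. Let $L$ be the union of $Z$ and the pool of the first $r-1$ of these draws. Define
$$F(x)=\mathbb E[f(Z\cup R)],\qquad g_v(x)=r\,\mathbb E[f_L(v)].$$
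A *path* is a sequence $x_1=(\epsilon/n)\mathbf 1$ and $x_{t+1}=x_t+sp_t$ for $1\le t\le\tau$, where $p_t\in\mathcal P$ and
$$s\tau\le1-2\epsilon,\qquad sr\le\epsilon^2,\qquad sn\le\epsilon k.\tag{1}$$
Every point $x$ of a path satisfies $\epsilon/n\le x_v\le1/k$ and $\sum_vx_v\le1-\epsilon$. The iterates of the PG form a path, since $s\le\epsilon^2/(nk)$.

The first lemma is the only place where the submodularity ratio is used.

**Lemma 3.1.** *Along any path,*
$$\langle u,g(x_t)\rangle\ge\frac{\gamma r}{k}\big(OPT-F(x_t)\big),\tag{2}$$
$$F(x_{t+1})-F(x_t)\ge(1-\epsilon)s\,\langle p_t,g(x_t)\rangle\ge0.\tag{3}$$

**Proof.** Since $|L|\le k-1$, Definition 2.1 and monotonicity give
$$\sum_{v\in S^*}f_L(v)\ge\gamma f_L(S^*\setminus L)\ge\gamma\big(OPT-f(L)\big).$$
Taking expectations and using $\mathbb E[f(L)]\le F(x_t)$ proves (2).

For (3), make $r$ $x_t$-draws. Independently replace each blank by a $p_t$-draw with probability $s/(1-\sum_vx_{t,v})$, which is at most $s/\epsilon$. The result consists of $r$ $x_{t+1}$-draws, and the value of $f$ cannot decrease.

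A given draw is blank and replaced with probability $s$. Condition on $Z$ and the other $r-1$ original draws, whose elements form a copy of $L$. None of these other draws is replaced with probability at least $1-rs/\epsilon\ge1-\epsilon$. Hence the event that exactly the given draw is replaced contributes at least
$$(1-\epsilon)s\sum_vp_{t,v}\,\mathbb E[f_L(v)]$$
to the expected increase. Summing over these $r$ disjoint events proves (3). □

The next lemma shows that one answer compares all directions without bias.

**Lemma 3.2.** *Let $x$ be a point of a path, and let $N_v$ count the occurrences of $v$ in $r$ $x$-draws with pool $R$. Suppose that $W\ge0$ has conditional expectation $f(Z\cup R)+c$ given $Z$ and the draws, where $c$ is a constant. Put $\hat g_v=WN_v/x_v$. Then, for every $p\in\mathcal P$,*
$$\mathbb E\langle u-p,\hat g\rangle=\langle u-p,g(x)\rangle,\qquad \langle u-p,\hat g\rangle\le\frac{rnW}{k\epsilon},\qquad \mathbb E[N_v^2]\le2rx_v.$$

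**Proof.** Write $N_v$ as a sum of $r$ indicators. By symmetry of the draws,
$$\mathbb E[\hat g_v]=r\big(\mathbb E[f(L\cup\{v\})]+c\big)=g_v(x)+r\big(\mathbb E[f(L)]+c\big).$$
The last term does not depend on $v$, and the entries of $u-p$ sum to zero. This gives the equality.

The first inequality follows from $\hat g\ge0$, $u_v\le1/k$, $x_v\ge\epsilon/n$ and $\sum_vN_v\le r$. Finally, $N_v$ is binomial and $rx_v\le1$, so $\mathbb E[N_v^2]\le rx_v+(rx_v)^2\le2rx_v$. □

We now analyze the update. Its second-order error involves only the elements of $S^*$.

**Lemma 3.3.** *Let $p_1=\mathbf 1/n$ and $p_{t+1}=\mathrm{Update}(p_t,\eta_ta_t)$, where $\eta_t>0$ and $a_t\ge0$. Let $\omega_t\ge0$ be such that $\omega_t/\eta_t$ is nonincreasing. Then, for any number of steps,*
$$\sum_t\omega_t\langle u-p_t,a_t\rangle\le2\ell\,\frac{\omega_1}{\eta_1}+\sum_t\omega_t\eta_t\sum_vu_v(np_{t,v})^\beta a_{t,v}^2.$$

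**Proof.** For a positive vector $p$, define
$$\Phi(p)=\sum_v\left(\frac{u_v(np_v)^{-\beta}}{\beta}+\frac{(np_v)^{1-\beta}}{(1-\beta)n}\right)\ge0.$$
Then $\Phi(p_1)=1/\beta+\ell\le2\ell$, and
$$\frac{\partial\Phi}{\partial p_v}=(np_v)^{-\beta}\Big(1-\frac{u_v}{p_v}\Big).\tag{4}$$

We follow $\Phi$ through the three parts of an update. First, $p_{t,v}$ is multiplied by $1+z_v$, where $z_v=\eta_t(np_{t,v})^\beta a_{t,v}\ge0$. For $z\ge0$ we have
$$(1+z)^{-\beta}\le1-\beta z+\beta z^2,\qquad(1+z)^{1-\beta}\le1+(1-\beta)z.$$
So the multiplication increases $\Phi$ by at most
$$-\eta_t\langle u-p_t,a_t\rangle+\eta_t^2\sum_vu_v(np_{t,v})^\beta a_{t,v}^2.$$

Second, entries above $1/k$ are lowered to $1/k$. By (4) and $u_v\le1/k$, this does not increase $\Phi$.

Third, the vector moves along $q_v(y)=(q_v^{-\beta}+y)^{-1/\beta}$ for $0\le y\le\lambda$. Here $q_v'(y)=-q_v(y)^{1+\beta}/\beta$, so (4) gives
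$$\frac{d}{dy}\Phi(q(y))=-\frac{n^{-\beta}}{\beta}\Big(\sum_vq_v(y)-1\Big)\le0.$$

Consequently,
$$\langle u-p_t,a_t\rangle\le\frac{\Phi(p_t)-\Phi(p_{t+1})}{\eta_t}+\eta_t\sum_vu_v(np_{t,v})^\beta a_{t,v}^2.$$
Multiply by $\omega_t$ and sum. Since $\Phi\ge0$ and $\omega_t/\eta_t$ is nonincreasing, the potential terms total at most $\Phi(p_1)\omega_1/\eta_1$. □

The second moment of $\hat g_v$ is of order $1/x_v$. An element with large $p_v$ and small $x_v$ is therefore costly in Lemma 3.3. The following lemma shows that this cannot last long, because $x$ accumulates $p$.

**Lemma 3.4.** *For every path and every $v\in V$,*
$$s\sum_{t=1}^{\tau}\frac{(np_{t,v})^\beta}{x_{t,v}}\le6\ell n.$$

**Proof.** Put $P_t=np_{t,v}$ and $X_t=nx_{t,v}$. Then $X_1=\epsilon$ and $X_{t+1}-X_t=sP_t\le sn/k\le\epsilon$, so $X_{t+1}\le2X_t$. By Hölder's inequality,
$$\sum_t\frac{sP_t^\beta}{X_{t+1}}\le(s\tau)^{1-\beta}\left(\sum_t\frac{X_{t+1}-X_t}{X_{t+1}^{1/\beta}}\right)^{\beta}\le\left(\int_\epsilon^\infty y^{-1/\beta}\,dy\right)^{\beta}=(\beta\ell)^\beta\epsilon^{-1/\ell}\le e\ell.$$
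The sum in the lemma is thus at most $2e\ell n\le6\ell n$. □

We can now prove the performance guarantee.

**Theorem 3.5.** *Suppose that the oracle is unbiased and its answers are nonnegative. Let $M$ be the largest answer received by the PG. Then the output $S$ satisfies*
$$OPT-\mathbb E[f(S)]\le e^{-\gamma r/k}\big(OPT-f(\emptyset)\big)+15\epsilon\,OPT+\frac{23\epsilon}{\kappa}\,\mathbb E[M].\tag{5}$$
*In particular, if $h=0$ and $\mathbb E[M]\le\kappa\,OPT$, the PG has guarantee $1-e^{-\gamma}-38\epsilon$ in expectation and makes $\lceil\kappa nk\,\epsilon^{-2}\ln^2(1/\epsilon)\rceil$ evaluations.*

**Proof.** Let $x_t$ and $p_t$ be the vectors at the start of iteration $t$. Put
$$G_t=OPT-F(x_t),\qquad\gamma_1=(1-\epsilon)\gamma r/k,\qquad\omega_t=(1-s\gamma_1)^{T-t}.$$
Lemma 3.1 gives
$$G_{t+1}\le(1-s\gamma_1)G_t+(1-\epsilon)s\,\langle u-p_t,g(x_t)\rangle.$$
Unroll this recurrence and apply Lemma 3.2 conditionally on the past. Since $(1-s\gamma_1)^T\le e^{-(1-2\epsilon)\gamma_1}\le e^{-\gamma r/k}+3\epsilon$, we obtain
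$$\mathbb E[G_{T+1}]\le\big(e^{-\gamma r/k}+3\epsilon\big)\big(OPT-f(\emptyset)\big)+(1-\epsilon)s\,\mathbb E[D],\tag{6}$$
where $D=\sum_t\omega_t\langle u-p_t,\hat g_t\rangle$.

We first bound $D$ for each run. Call iteration $t$ a *restart* if $Y_t>b$. The answer at a restart is more than twice the answer at the previous restart, so these answers sum to at most $2M$. By Lemma 3.2, the restarts contribute at most $2nM/\epsilon$ to $D$. Iterations before the first restart have $Y_t=0$ and contribute nothing.

The remaining iterations form blocks, one after each restart. Within a block, $b$ is constant, $Y_t\le b$, and $p$ starts from $\mathbf 1/n$. The rate is $\eta_t=(\theta/b)(1-s)^{T-t}$, so
$$\frac{\omega_t}{\eta_t}=\frac b\theta\left(\frac{1-s\gamma_1}{1-s}\right)^{T-t}.$$
This is nonincreasing in $t$, and it is at most $eb/\theta$ because $s\le1/T$. Moreover, $\omega_t\eta_tY_t^2\le\theta Y_t$. The values of $b$ over all blocks sum to at most $4M$. Applying Lemma 3.3 to each block gives
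$$D\le\Big(\frac{8e\ell}{\theta}+\frac{2n}{\epsilon}\Big)M+\theta\sum_{t=1}^T\sum_vu_v(np_{t,v})^\beta\,\frac{Y_tN_{t,v}^2}{x_{t,v}^2}.\tag{7}$$

The choices of $T$ and $\theta$ imply
$$s\Big(\frac{8e\ell}{\theta}+\frac{2n}{\epsilon}\Big)\le\frac{\epsilon}{\kappa}\Big(8e+\frac{2}{k\ell^2}\Big)\le\frac{23\epsilon}{\kappa}.$$
The oracle is unbiased and every evaluated set is feasible. By Lemma 3.2, the expectation of $Y_tN_{t,v}^2$ given the past is therefore at most $2kx_{t,v}\,OPT$. By Lemma 3.4, $s$ times the expectation of the last term of (7) is at most
$$\theta\cdot2k\,OPT\cdot6\ell n=12\epsilon\,OPT.$$
Substituting these two bounds into (6) proves (5), because $\mathbb E[f(S)]=\mathbb E[F(x_{T+1})]$. □

The PG has no need to evaluate a set twice. With a little padding, it therefore handles persistent noise as well.

**Corollary 3.6.** *Consider a persistent oracle whose distribution $\mathcal D$ is supported on $[0,\kappa]$. There is an absolute constant $C$ such that, if $C\epsilon^{-1}\ln(\kappa/\epsilon)\le k\le n/2$, the PG with $h=\lceil\log_2(16\kappa^2k^4/\epsilon^7)\rceil$ has guarantee $1-e^{-\gamma}-40\epsilon$. The expectation is over both the algorithm and the noise.*

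**Proof.** For $C$ large enough we have $h\le\epsilon k$. With the multiplicative oracle for $\mathcal D$, inequality (5) then gives the guarantee $1-e^{-\gamma}-39\epsilon$.

Runs with the two oracles can be coupled to agree until some set is evaluated for a second time. A new set can equal a given earlier set only if its padding lies in that set, which has probability at most $(k/n)^h$. Since $\ell^2\le1/\epsilon$, we have $T\le2\kappa nk/\epsilon^3$. The probability of any repetition is thus at most
$$T^2(k/n)^h\le4\kappa^2k^4\epsilon^{-6}\,2^{-(h-2)}\le\epsilon.$$
Hence the expected values of the two outputs differ by at most $\epsilon\,OPT$. □

**Remark 1.** Theorem 3.5 also covers the following settings.

- **Bounded rewards.** If all answers lie in $[0,1]$, take $\kappa=1$ and $h=0$. Then $\mathbb E[f(S)]\ge(1-e^{-\gamma})OPT-38\epsilon$. Each answer may be a single bit.
- **Bandit feedback.** In the same setting with $H\ge3$ rounds, run the PG with $\epsilon=(nk\ln^2H/H)^{1/3}$ and then keep playing its output. The expected regret against $(1-e^{-\gamma})OPT$ is $O((nk)^{1/3}H^{2/3}\ln^{2/3}H)$, a bound that is trivial when $\epsilon>1/8$. The bound of [7] for submodular functions has $k^{2/3}$ in place of $k^{1/3}$.
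- **Unbounded noise.** For a multiplicative oracle with a fixed distribution that has an exponential tail, $\mathbb E[M]=O(OPT\log T)$. So $\kappa=O(\log(n/\epsilon))$ suffices.

## 4. The lazier-pooled-greedy algorithm

When the noise is weak, smaller pools save evaluations. In this section we assume that $OPT\le1$ and that the oracle is unbiased with $|Y-f(Q)|\le\sigma$, where $\sigma\in[0,1]$ is known.

Algorithm 2 builds its solution in phases. Each phase adds a pool of about $\sigma k$ draws, and the direction $p$ is carried from one phase to the next. A phase ends early if it sees an unusually valuable pool.

**Algorithm 2: Lazier-Pooled-Greedy**

**Input:** an oracle, a cardinality $k$, an accuracy $\epsilon$, and a noise bound $\sigma$.
**Output:** a feasible set $S$.

```plaintext
set r ← max{1, ⌈σk⌉},  ρ ← r/k
if ρ > ε then return the output of the PG with κ = 1, h = 0 and answers Y + σ
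set m ← ⌊1/ρ⌋,  T ← ⌈ρnrℓ²/ε⁴⌉,  s ← (1 − 2ε)/T,  θ ← ε³/(ρnrℓ),  b ← 4ρ/ε
set S ← ∅,  p ← (1/n)·1
for j = 1, ..., m do
    set Y₀ ← the answer for S,  x ← (ε/n)·1
    for t = 1, ..., T do
        make r x-draws; let R be their pool and N_v the number equal to v
        set W ← (the answer for S ∪ R) − Y₀ + 2σ
        set ĝ_v ← W·N_v/x_v for every v
        update x ← x + s·p
        if W > b then leave the inner loop
        update p ← Update(p, θ(1 − ρ)^(m−j)·ĝ)
    end for
    with probability 1 − ε, replace R by the pool of r new x-draws
    update S ← S ∪ R
end for
return S
```

**Theorem 4.1.** *Suppose that $OPT\le1$ and that the oracle is unbiased with errors at most a known $\sigma\le1$. Then Algorithm 2 makes $O((n+\sigma nk)\,\epsilon^{-4}\ln^2(1/\epsilon))$ evaluations, and*
$$\mathbb E[f(S)]\ge(1-e^{-\gamma})OPT-206\epsilon.$$

**Proof.** If $\rho>\epsilon$, apply (5) to the function $f+\sigma$, whose answers lie in $[0,3]$. The additive error is at most $30\epsilon+69\epsilon$. The evaluation bound follows from $k<r/\epsilon$.

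Now let $\rho\le\epsilon$. Since $\rho n\ge n/k\ge1$, the conditions (1) hold in each phase. The number of evaluations is at most $m(T+1)\le3nr\ell^2/\epsilon^4$, as claimed.

Consider phase $j$, with initial set $S$ and gap $G_j=OPT-f(S)\in[0,1]$. We use the lemmas of Sect. 3 with $Z=S$. The values $W_t$ satisfy the hypothesis of Lemma 3.2, and
$$f_S(R_t)\le W_t\le f_S(R_t)+4\sigma.$$
Let $\tau$ be the last iteration of the phase, let $I$ be the indicator of $W_\tau>b$, and put $A=F(x_{\tau+1})-f(S)$. By Lemma 3.1,
$$s\sum_{t\le\tau}\langle u,g(x_t)\rangle\ge s\tau\rho\gamma(G_j-A),\qquad s\sum_{t\le\tau}\langle p_t,g(x_t)\rangle\le\frac{A}{1-\epsilon}.$$
We have $s\tau=1-2\epsilon$ when $I=0$, and $\rho+1/(1-\epsilon)\le1+3\epsilon$. Therefore
$$(1-2\epsilon)\rho\gamma G_j\le s\sum_{t\le\tau}\langle u-p_t,g(x_t)\rangle+(1+3\epsilon)A+\rho I.\tag{8}$$

Whether iteration $t$ takes place is decided before its draws. So we may replace $g(x_t)$ by $\hat g_t$ in the expectation of (8). Let $D_j$ be the sum of $s\langle u-p_t,\hat g_t\rangle$ over the iterations of the phase that update $p$.

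If $I=1$, there is one further iteration. By Lemma 3.2, it contributes at most $s\rho nW_\tau/\epsilon\le\epsilon W_\tau/4$. In this case $W_\tau>4\rho/\epsilon\ge8\sigma$, so
$$\rho+\epsilon W_\tau/4\le\epsilon W_\tau/2\le\epsilon f_S(R_\tau).$$
The last step of the phase gives $\mathbb E[G_j-G_{j+1}]=\mathbb E[(1-\epsilon)A+\epsilon f_S(R_\tau)]$. Since $1+3\epsilon\le(1+5\epsilon)(1-\epsilon)$, inequality (8) yields
$$(1-2\epsilon)\rho\gamma\,\mathbb E[G_j]\le\mathbb E[D_j]+(1+5\epsilon)\,\mathbb E[G_j-G_{j+1}].$$
Put $\gamma_2=(1-2\epsilon)\gamma/(1+5\epsilon)$ and $\omega_j=(1-\rho\gamma_2)^{m-j}$. Unrolling the recurrence gives
$$\mathbb E[G_{m+1}]\le(1-\rho\gamma_2)^m\,OPT+\frac1{1+5\epsilon}\,\mathbb E\Big[\sum_j\omega_jD_j\Big].\tag{9}$$
As $\rho m\ge1-\epsilon$, we have $(1-\rho\gamma_2)^m\le e^{-\gamma}+8\epsilon$.

Finally, apply Lemma 3.3 to all updates of the run. An update in phase $j$ has weight $\omega_j$ and rate $\theta(1-\rho)^{m-j}$. The ratio of the two is nonincreasing, and it is at most $e/\theta$ because $\rho\le1/m$. Every update has $W\le b$. Using $\mathbb E[N_v^2]\le2rx_v$, and Lemma 3.4 in each phase, we obtain
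$$\mathbb E\Big[\sum_j\omega_jD_j\Big]\le\frac{2e\ell s}{\theta}+\theta b^2m\cdot12\ell nr\le6\epsilon+192\epsilon.$$
Together with (9), this proves the theorem. □

For fixed $\epsilon$ and $\sigma\le1/k$, the count is linear in $n$, as for the Lazier-Greedy Algorithm.

## 5. The lower bound

We now show that the factor $\kappa nk$ in Theorem 3.5 is necessary. Write $\mathrm{KL}$ for the Kullback–Leibler divergence. We say that $\mathcal D$ has *information at most $J$* if, for $\xi\sim\mathcal D$ and all $0<a\le a'$,
$$\mathrm{KL}(a\xi\,\|\,a'\xi)\le J\,(a'-a)^2/a^2.$$

**Lemma 5.1.** *For every $\kappa\ge4$, some distribution on $[0,\kappa]$ with mean $1$ has information at most $8/\kappa$.*

**Proof.** Let $B$ have density $3(1-y)^2$ on $[0,1]$, and put $U=B/(1-B)$. Direct integration gives $\mathbb E[B]=1/4$, $\mathbb E[U]=1/2$ and $\mathbb E[U^2]=1$.

Put $z=a/a'$. We use $\ln(1/z)\le(1-z)/z$, and $\ln(1+y)\ge y-y^2/2$ for $y\ge0$. Then
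$$\mathrm{KL}(aB\,\|\,a'B)=\ln\frac1z-2\,\mathbb E\ln\big(1+(1-z)U\big)\le\frac{1-z}{z}-(1-z)+(1-z)^2\le\frac{2(a'-a)^2}{a^2}.$$
Let $\xi=\kappa B$ with probability $4/\kappa$, and let $\xi=0$ otherwise. Then $\xi$ has mean $1$, and the divergence is multiplied by $4/\kappa$. □

**Theorem 5.2.** *Let $0<\alpha\le1$ and $k\le\alpha n/16$, and let $\mathcal D$ have information at most $J$. Suppose that a randomized adaptive algorithm makes at most $T$ evaluations, on sets of any size, with the multiplicative or the persistent oracle for $\mathcal D$. If it has guarantee $\alpha$ in expectation for every nonnegative monotone submodular function, then*
$$T\ge\frac{\alpha^3nk}{128J}.$$
*For the distribution of Lemma 5.1, this gives $T\ge\alpha^3\kappa nk/1024$.*

**Proof.** A persistent oracle can be simulated from a multiplicative one by storing the answers. It therefore suffices to treat the multiplicative oracle.

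Put $\delta=\alpha/8$. For $A\subseteq V$, define $f^A(\emptyset)=0$ and
$$f^A(Q)=\delta k+\delta|Q|+|Q\cap A|\qquad(Q\ne\emptyset).$$
This function is monotone and submodular. Let $P_A$ be the joint law of the algorithm's random choices and the answers on input $f^A$.

Fix $A$ of size $k-1$, and write $A+v$ for $A\cup\{v\}$. For $v\notin A$, the difference $f^{A+v}(Q)-f^A(Q)$ is $1$ if $v\in Q$ and $0$ otherwise. The divergences between the answers for $Q$, summed over $v\notin A$, are therefore at most
$$\frac{J|Q|}{\delta^2(k+|Q|)^2}\le\frac{J}{4\delta^2k}.$$
In the chain rule for $\mathrm{KL}(P_A\|P_{A+v})$, expectations are taken under $P_A$ for every $v$. Hence
$$\sum_{v\notin A}\mathrm{KL}(P_A\,\|\,P_{A+v})\le\frac{TJ}{4\delta^2k}.\tag{10}$$

For probability laws $P,P'$ and an event $E$, the standard comparison with the Hellinger distance gives
$$\big(\sqrt{P'(E)}-\sqrt{P(E)}\big)^2\le\int\big(\sqrt{dP'}-\sqrt{dP}\big)^2\le\mathrm{KL}(P\|P').$$
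Thus $P'(E)\le2P(E)+2\,\mathrm{KL}(P\|P')$. Apply this to the event that $v$ lies in the output $S$. Since $|S|\le k$, inequality (10) gives
$$\sum_{v\notin A}P_{A+v}(v\in S)\le2k+\frac{TJ}{2\delta^2k}.$$

Now choose $A$ uniformly among the sets of size $k-1$, and choose $v$ uniformly outside $A$. Run the algorithm on $f^{A'}$, where $A'=A+v$. Given $A'$, the element $v$ is uniform in $A'$ and independent of the run. Using $n-k+1\ge n/2$, we get
$$\frac{\mathbb E|S\cap A'|}{k}=\Pr[v\in S]\le\frac{4k}{n}+\frac{TJ}{\delta^2nk}.$$
The optimal value of $f^{A'}$ is at least $k$, while $f^{A'}(S)\le2\delta k+|S\cap A'|$. The guarantee therefore forces
$$\alpha\le2\delta+\frac{4k}n+\frac{TJ}{\delta^2nk}\le\frac\alpha2+\frac{64\,TJ}{\alpha^2nk}.$$
Rearranging proves the theorem. □

Submodular functions belong to every class defined by a lower bound on the ratio. Theorems 3.5 and 5.2 thus give the following.

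**Corollary 5.3.** *Fix $\gamma\in(0,1]$ and $0<\alpha<1-e^{-\gamma}$. Let $\kappa\ge4$ and $k\le\alpha n/16$. Consider nonnegative monotone functions with ratio at least $\gamma$, and unbiased oracles whose answers on feasible sets lie in $[0,\kappa\,OPT]$. In the worst case, $\Theta(\kappa nk)$ evaluations are necessary and sufficient for guarantee $\alpha$ in expectation. The hidden constants depend only on $\alpha$ and $\gamma$.*

## 6. Conclusion

We have determined, up to a constant factor, the number of noisy evaluations needed for monotone non-submodular maximization at fixed accuracy, when the noise is comparable to the optimal value and $k$ is at most a small constant fraction of $n$. The answer is $\Theta(nk)$, the same order that the Standard-Greedy Algorithm spends with exact values. For weaker bounded noise, $O(n+\sigma nk)$ evaluations suffice under the assumptions of Theorem 4.1.

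Two questions remain open. Our lower bound does not address the dependence on $\epsilon$, and we have not shown that the bound $O(n+\sigma nk)$ is tight for $1/k\ll\sigma\ll1$.
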